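\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\vt}{\mathtt{t}}
\newcommand{\vf}{\mathtt{f}}
\newcommand{\vb}{\mathtt{b}}
\newcommand{\vn}{\mathtt{n}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{Polynomial-Size Monotone Maintenance under Batch Updates\\
Avoids Recursion Only for Bounded Four-Valued Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much recursion is needed to keep the semantics of a four-valued deductive database up to date. We use the rules and updates of Laurent and Spyratos, with rules that are constant-free and do not redefine stored predicates. On a universe of $N$ constants, updates arrive in batches drawn from a catalogue of at most $N$ batches, known in advance. A maintenance scheme may precompute views of any arity, at any computational cost. Our standing restriction is that its views and its update steps are monotone in the knowledge ordering.

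For such schemes we prove three results, none of which rests on a complexity assumption. $(i)$~For every query and a suitable catalogue of deletion batches, a scheme with polynomially many views yields an evaluation method: a constant number of its steps, preceded by a depth-two circuit, evaluate the query from scratch on $\Omega(N^{1/3})$ constants. $(ii)$~A query has schemes of polynomial size and constant depth for all catalogues of insertion batches if and only if its recursion is bounded. The same holds for deletion batches. $(iii)$~One query with two rules needs size $2^{N^{\Omega(1)}}$ or depth $N^{\Omega(1)}$ even when each update inserts a single fact, or when each update deletes one. The results also hold for ordinary Datalog.
\end{abstract}

\section{Introduction}
In this paper, we ask whether a deductive database that integrates changing sources can avoid recursion by doing work in advance. Our setting is that of Laurent and Spyratos \cite{LS}. Facts take one of Belnap's four truth values \cite{Belnap}, and an \emph{integrative update} combines an incoming value with the stored one. Laurent and Spyratos define the database that results from an update, and they propose these updates as the basis of a language for data integration. Such a language has to obtain the new semantics from the old one. The following example shows the difficulty.

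\medskip\noindent{\bf Running Example.}
A grain cooperative records shipments between silos, and traces where grain may have travelled:
\[
\rho_1:\ \pr{Flow}(x,y)\leftarrow \pr{Ship}(x,y)\qquad
\rho_2:\ \pr{Flow}(x,z)\leftarrow \pr{Flow}(x,y)\wedge \pr{Flow}(y,z).
\]
It also records which product is obtained by blending two others, and derives what it can offer:
\[
\rho_3:\ \pr{Avail}(x)\leftarrow \pr{Stock}(x)\qquad
\rho_4:\ \pr{Avail}(x)\leftarrow \pr{Avail}(y)\wedge \pr{Avail}(z)\wedge \pr{Blend}(y,z,x).
\]
When a single shipment from $a$ to $b$ is reported, no recursion is needed. The new routes lead from $a$, or a silo that reached $a$, to $b$, or a silo that $b$ reached.

Integration, however, usually concerns a whole source. The cooperative may decide to accept the complete log of a carrier. It may also discard all records about the silos inspected by some laboratory. Suppose that it knows every log and every list of silos beforehand, and only ignores which decisions will be taken. It can then store the routes within each log, the routes within each pair of logs, the routes that avoid the silos of any three laboratories, and so on. Is there a polynomial amount of such information that lets every decision be processed, and the information itself be refreshed, by non-recursive rules?
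\hfill$\Box$

\medskip
The connectors allowed in the rule bodies of \cite{LS} are monotone in the knowledge ordering. We answer the question for all maintenance methods that share this property, and for all constant-free rule sets that do not redefine stored predicates. Below, $N$ is the number of constants, a \emph{catalogue} is a set of at most $N$ possible batches of updates, and \emph{depth} corresponds to the number of rounds of rule application per batch. We obtain the following.
\begin{enumerate}
\item \emph{Under deletion batches, maintenance contains recomputation} (Theorem~\ref{th:transfer}). For a suitable catalogue and any monotone scheme with $N^c$ views, some $3c+1$ update steps, preceded by a depth-two circuit, evaluate the query from scratch on $(N/2)^{1/3}$ constants. The steps may be arbitrary monotone maps. Thus lower bounds for evaluation become lower bounds for maintenance.
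\item \emph{Only bounded recursion can be removed} (Theorem~\ref{th:dichotomy}). A query has monotone schemes of polynomial size and constant depth for all catalogues of insertion batches exactly when it is bounded, and likewise for deletion batches. For $\pr{Flow}$, the optimal depth at polynomial size is $\Theta(\log N)$ in the worst case, as for recomputation.
\item \emph{Single facts can require polynomially many rounds} (Theorem~\ref{th:single}). Every monotone scheme for $\pr{Avail}$ under single insertions, or under single deletions, has size at least $2^{N^\delta}$ or depth at least $N^\delta$, for a constant $\delta>0$ and all large $N$.
\end{enumerate}
The views need not be definable in a logic, efficiently computable, or invariant under renaming of constants. All three results come from one lemma. It says that on a well-chosen part of the database, every view can be replaced by a disjunction of short conjunctions.

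Section~\ref{sec:background} recalls the framework and defines maintenance schemes. Section~\ref{sec:views} proves the lemma and the first result, Section~\ref{sec:bounded} the second, and Section~\ref{sec:single} the third. Section~\ref{sec:related} discusses earlier work, including the sources of our techniques, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background: Four-Valued Databases and Their Maintenance}\label{sec:background}
We write $[m]=\{1,\dots,m\}$. Logarithms are in base $2$.

\subsection{Truth Values and Circuits}
A truth value ${\tt v}$ is a pair of bits $({\tt v}^+,{\tt v}^-)$. The values are true $\vt=(1,0)$, false $\vf=(0,1)$, inconsistent $\vb=(1,1)$ and unknown $\vn=(0,0)$. A value is \emph{valid} if ${\tt v}^+=1$. The knowledge ordering $\preceq_k$ is the bitwise ordering, and \emph{monotone} always refers to it. Negation $\neg$ swaps the two bits. On the first and second bits, the connectors $\oplus$, $\otimes$, $\vee$ and $\wedge$ act as (or, or), (and, and), (or, and) and (and, or), respectively.

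A \emph{circuit} is built from the four constants, $\neg$, and gates $\oplus,\otimes,\vee,\wedge$ of any fan-in. Read bit by bit, it is a monotone Boolean circuit with no greater depth and at most twice as many nodes. Conversely, a monotone Boolean circuit on the bits can be simulated with constant extra depth. Indeed, $x\otimes\vt$ and $\neg x\otimes\vt$ extract the bits of $x$ as values in $\{\vn,\vt\}$, on which $\oplus$ and $\otimes$ are `or' and `and', while $y\oplus\neg y'$ reassembles two bits.

The \emph{monotone depth} of a Boolean function is the least depth of a monotone Boolean circuit of fan-in two that computes it. A monotone Boolean circuit of depth $D$ and fan-in at most $F$ gives monotone depth at most $D\lceil\log F\rceil$. We use two classical lower bounds.
\begin{description}
\item[(KW)] There is $\alpha>0$ such that, for large $n$, deciding whether two given vertices of an undirected $n$-vertex graph are connected has monotone depth at least $\alpha\log^2 n$ \cite{KW}.
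\item[(RM)] There are $\gamma\in(0,1)$ and Boolean functions $Q_m$ of $m$ variables that have monotone circuits of polynomial size and, for large $m$, monotone depth at least $m^\gamma$ \cite{RM}.
\end{description}

\subsection{Rules and Queries}
We fix finitely many predicates, each either \emph{stored} or \emph{derived}. An \emph{extension} $E$ assigns a value $v_E(\varphi)$ to every stored fact $\varphi$ over a finite nonempty universe. We identify it with the set of pairs $\langle\varphi,v_E(\varphi)\rangle$ with $v_E(\varphi)\neq\vn$, and call these $\varphi$ the facts of $E$.

The body of a rule is built from atoms with $\neg,\vee,\wedge,\oplus,\otimes$. Its head is a positive or negative literal. Throughout, rules contain no constants and their heads use derived predicates. The priority that \cite{LS} gives to stored facts over rules therefore never applies.

We follow \cite[Definition~4]{LS}. In one \emph{round}, every rule instance with a valid body contributes the value of its body to its head fact. The contribution is negated if the head is negative. Contributions are combined with the previous value by $\oplus$. The \emph{semantics} of $(E,R)$ is the limit of the rounds of $R$, starting from $E$.

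A \emph{query} is a finite rule set $R$ with a derived \emph{goal} predicate $G$. It is \emph{bounded} if there is $j$ such that, for every extension, all goal facts have their final value after $j$ rounds.

The bits $B^+$ and $B^-$ of a body $B$ are positive Boolean combinations of bits of atoms. On bits, a rule $P\leftarrow B$ acts as the two rules $P^+\leftarrow B^+$ and $P^-\leftarrow B^+\wedge B^-$. For a negative head, $P^+$ and $P^-$ are exchanged. So a round is a round of an ordinary Datalog program, and it has circuits of polynomial size and constant depth.

Fix a sign, $+$ or $-$. A \emph{witness} is a pair $(A,\bar a)$, with $A$ an extension, such that the bit of that sign of $G(\bar a)$ is $1$ in the semantics of $(A,R)$. A \emph{homomorphism} from $(A,\bar a)$ to $(A',\bar a')$ is a map $e$ on constants with $e(\bar a)=\bar a'$ and $v_A(\varphi)\preceq_k v_{A'}(e(\varphi))$ for all $\varphi$. The \emph{Gaifman graph} of $A$ joins two constants that occur in a common fact of $A$. The translation into Datalog gives two standard properties (see \cite{AG}).
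\begin{description}
\item[(H1)] Homomorphisms preserve the bits derived within any given number of rounds. In particular they preserve witnesses, and adding unused constants changes no existing value.
\item[(H2)] Every witness receives a homomorphism from a witness whose Gaifman graph has tree-width at most $t$, the largest number of variables in a rule. The latter witness is obtained by unfolding a derivation tree.
\end{description}

\subsection{Updates and Maintenance Schemes}
The integrative update $(\langle\varphi,{\tt v}\rangle,\diamond)$ of \cite{LS} replaces $v_E(\varphi)$ by ${\tt v}\diamond v_E(\varphi)$. We group such updates as follows.

\begin{definition}
An \emph{insertion batch} is an extension, all of whose pairs are integrated with $\oplus$. A \emph{deletion batch} is a set of stored facts $\varphi$, for each of which $\langle\varphi,\vn\rangle$ is integrated with $\otimes$, so that $\varphi$ becomes unknown. A \emph{catalogue} on a universe of $N\ge2$ constants is a set of at most $N$ batches.
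\end{definition}

\begin{definition}\label{def:scheme}
Fix a query, a universe and a catalogue. A \emph{scheme} consists of:
\begin{enumerate}
\item a list of \emph{views}, which are monotone maps from extensions to truth values. A \emph{state} is any list of truth values of the same length. The initial state lists the values of the views on the initial extension;
\item for each nonempty sequence of batches from the catalogue, a monotone map from states to states. This \emph{step} is applied when the last batch of the sequence arrives.
\end{enumerate}
Each stored fact and each goal fact has a reserved position in the state. This position must hold the current value of the fact, for every initial extension and after every sequence of batches.

The scheme has \emph{size} at most $S$ and \emph{depth} at most $d$ if every step is computed by a circuit of depth at most $d$ with at most $S$ nodes, inputs included.
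\end{definition}

A scheme may depend on the universe, the catalogue and the history of updates in any way. Only its dependence on the initial data has to be monotone.

\begin{example}
The precomputed routes of the running example are views. So are the facts defined by any other rule set of the above form. If the state is refreshed by $j$ rounds of a fixed rule set, each step has depth $O(j)$ and size $jN^{O(1)}$. This remains true if the refreshing rules use built-in predicates or the four quantifiers of \cite{Fitting}. On the other hand, the test `$\varphi$ is unknown' is not monotone and is not available.
\hfill$\Box$
\end{example}

All our statements and proofs also apply to ordinary Datalog. One keeps a single bit per fact and reads `true' for both $\vt$ and $\vb$.

\section{Eliminating the Views}\label{sec:views}
Suppose that some updates will make all data outside a part $U$ of the database irrelevant. The final answer is then the same whether these data are initially as small or as large as possible. By monotonicity, each view may be replaced by any function that lies between its values in these two cases. We show that for most $U$, a very simple function lies between them.

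\subsection{Local Views}
Let $\Gamma$ be a finite set. Let $X$ be a finite set of Boolean variables, each of which has a \emph{support} contained in $\Gamma$. For $K\subseteq\Gamma$, let $X_K$ be the set of variables whose support is contained in $K$. Note that $X_K\cap X_{K'}=X_{K\cap K'}$. We identify an assignment with the set of variables that it sets to $1$, and a conjunction of variables with its set of variables.

\begin{definition}
A monotone Boolean function $g$ on $X$ is \emph{$w$-local on} $U\subseteq\Gamma$ if there is a disjunction $h$ of conjunctions, each contained in some $X_K$ with $K\subseteq U$ and $|K|<w$, such that
\[
g(a)\ \le\ h(a)\ \le\ g\bigl(a\cup(X\setminus X_U)\bigr)\qquad\text{for all }a\subseteq X_U .
\]
\end{definition}

\begin{lemma}\label{lem:local}
Let $1\le w\le m$, and let $U$ be a random $m$-element subset of $\Gamma$, with any distribution. Suppose that $\Pr[K\subseteq U]\le p^w$ and $|X_K|\le B$ for every $K\subseteq\Gamma$ with $|K|=w$. Then, for every monotone $g$,
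\[
\Pr[\,g\text{ is not $w$-local on }U\,]\ \le\ 2^B(mp)^w .
\]
\end{lemma}
\begin{proof}
Let $h_U$ be the disjunction of all conjunctions $\tau\subseteq X_K$, for $K\subseteq U$ and $|K|<w$, that satisfy $g(\tau\cup(X\setminus X_U))=1$. By monotonicity, $h_U(a)\le g(a\cup(X\setminus X_U))$ for all $a\subseteq X_U$. Call $U$ \emph{bad} if some $a_U\subseteq X_U$ has $g(a_U)=1$ and $h_U(a_U)=0$, and fix one such $a_U$. It suffices to bound $\varepsilon=\Pr[U\text{ is bad}]$, and we may assume $\varepsilon>0$.

For $K\subseteq\Gamma$ and $\tau\subseteq X_K$, let $\mathcal B(K,\tau)$ be the event that $U$ is bad, $K\subseteq U$ and $a_U\cap X_K=\tau$. Call $(K,\tau)$ \emph{heavy} if
\[
\Pr[\mathcal B(K,\tau)]\ \ge\ \varepsilon\, m^{-|K|}\,2^{-|X_K|}.
\]
Some pair $(\emptyset,\tau)$ is heavy. We show that a heavy pair with $|K|<w$ yields a heavy pair with one more element.

Fix $U_0$ in $\mathcal B(K,\tau)$. We claim that every $U$ in $\mathcal B(K,\tau)$ meets $U_0\setminus K$. Otherwise $U\cap U_0=K$, and hence
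\[
a_U\ \subseteq\ \tau\cup(X\setminus X_{U_0}).
\]
Since $g(a_U)=1$, this makes $\tau$ one of the conjunctions of $h_{U_0}$. But $\tau\subseteq a_{U_0}$ and $h_{U_0}(a_{U_0})=0$, a contradiction.

By the claim, some $u\in U_0\setminus K$ belongs to $U$ with probability at least $1/m$, conditionally on $\mathcal B(K,\tau)$. Let $K'=K\cup\{u\}$. There are $2^{|X_{K'}|-|X_K|}$ sets $\tau'\subseteq X_{K'}$ with $\tau'\cap X_K=\tau$, so $(K',\tau')$ is heavy for one of them.

We thus reach a heavy pair with $|K|=w$. For it, $\varepsilon m^{-w}2^{-B}\le\Pr[K\subseteq U]\le p^w$.
\end{proof}

We always use locality in the following way. Let the initial extension be a monotone function $E(x)$ of an assignment $x\subseteq X$. Each bit of each view is then a monotone Boolean function on $X$. Suppose that all of them are $w$-local on $U$. For $a\subseteq X_U$, let $h(a)$ be the state whose bits are the corresponding disjunctions. Fix a sequence of batches, let $\Phi$ be the composition of its steps, and let $\sigma(x)$ be the state that it produces from $E(x)$. Since $\Phi$ is monotone,
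\begin{equation}\label{eq:between}
\sigma(a)\ \preceq_k\ \Phi(h(a))\ \preceq_k\ \sigma\bigl(a\cup(X\setminus X_U)\bigr).
\end{equation}
So $\Phi(h(a))$ agrees with the two outer states on every bit on which they agree.

In most applications $X=\Gamma$, and the support of a variable $u$ is $\{u\}$. We call this the \emph{plain case}. There we can take $B=w$, and each disjunction has at most $(m+1)^{w-1}\le m^w$ conjunctions, for $m\ge3$.

\subsection{Selecting a Part with Few Batches}
Lemma~\ref{lem:local} is useful only when there are many more choices of $U$ than there are views, whereas a catalogue is small. We obtain these choices as intersections.

\begin{lemma}\label{lem:select}
Fix integers $w,B\ge1$. For every large $m$, there are a set $Y$ with $|Y|\le2m^2$ and families $\mathcal S_1,\dots,\mathcal S_w$, each of at most $\lceil m^{5/2}\rceil$ subsets of $\Gamma=[m]\times Y$, with the following properties.
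\begin{enumerate}
\item Every set $U=S_1\cap\dots\cap S_w$ with $S_j\in\mathcal S_j$ contains exactly one element of $\{i\}\times Y$ for each $i\in[m]$.
\item Let $X$ satisfy $|X_K|\le B$ whenever $|K|=w$. Given at most $m^{w-1/2}$ monotone Boolean functions on $X$, there is such a set $U$ on which all of them are $w$-local.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r=\lceil m^{2/w}\rceil$ and $Y=[r]^w$, so that $m^2\le|Y|\le2m^2$ for large $m$. Draw $T=\lceil m^{5/2}\rceil$ independent uniform maps from $[m]$ to $[r]$. Prescribe values at $w$ distinct points. The number of maps that take these values has mean $T/|Y|\ge\sqrt m/2$. By the Chernoff bound, it exceeds twice its mean with probability at most $\exp(-\sqrt m/6)$. There are at most $(mr)^w$ prescriptions. For large $m$, we can therefore fix a list of $T$ maps in which every prescription is met by a fraction at most $2/|Y|$.

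Let $\mathcal S_j$ consist of the sets $\{(i,y):y_j=\eta(i)\}$, for $\eta$ in the list. The intersection given by $\eta_1,\dots,\eta_w$ is
\[
U=\{(i,(\eta_1(i),\dots,\eta_w(i))) : i\in[m]\},
\]
which proves the first property.

Now choose $\eta_1,\dots,\eta_w$ independently and uniformly from the list, and let $|K|=w$. If two elements of $K$ have the same first component, then $K\not\subseteq U$. Otherwise, $K\subseteq U$ prescribes the values of each $\eta_j$ at $w$ distinct points. Hence Lemma~\ref{lem:local} applies with $p=2/m^2$. The probability that one of the given functions is not $w$-local on $U$ is at most $m^{w-1/2}\,2^B(2/m)^w$, which is less than $1$ for large $m$.
\end{proof}

\subsection{From Maintenance to Evaluation}
\begin{theorem}\label{th:transfer}
Fix a query and an integer $c\ge1$, and let $w=3c+1$. For every large $m$, there is a catalogue of deletion batches on $N=2m^3$ constants with the following property. For every scheme with at most $N^c$ views, there are
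\begin{itemize}
\item a set $U$ of $m$ constants,
\item a sequence of $w$ batches, with steps $\Phi_1,\dots,\Phi_w$, and
\item a map $h$ from extensions over $U$ to states, each bit of which is a disjunction of $O(m^{w-1})$ conjunctions of $O(1)$ input bits,
\end{itemize}
such that, for every extension $E$ over $U$, the state $\Phi_w(\cdots\Phi_1(h(E))\cdots)$ holds the values of the goal facts in the semantics of $(E,R)$. The implied constants depend only on $c$ and the stored predicates.
\end{theorem}
\begin{proof}
Let $B$ be twice the number of stored facts over $w$ constants, and apply Lemma~\ref{lem:select}. The universe is $\Gamma$, padded with unused constants to size $N$. The variables are the bits of the stored facts over $\Gamma$. The support of a variable is the set of constants of its fact, and $E(x)$ is the extension whose bits are $x$.

For each $j$ and each $S\in\mathcal S_j$, the catalogue has a batch that deletes all facts mentioning a constant outside $S$. This gives at most $w\lceil m^{5/2}\rceil\le N$ batches.

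The views have at most $2(2m^3)^c\le m^{w-1/2}$ bits. So these bits are all $w$-local on some $U=S_1\cap\dots\cap S_w$. Each of the resulting disjunctions has at most $2^Bm^{w-1}$ conjunctions, of at most $B$ variables each.

Apply the batches of $S_1,\dots,S_w$. Together they delete exactly the facts that mention a constant outside $U$. For $a\subseteq X_U$, they therefore turn both $E(a)$ and $E(a\cup(X\setminus X_U))$ into $E(a)$. Both outer states in (\ref{eq:between}) thus hold the goal values for $E(a)$, and so does the middle one.
\end{proof}

The theorem makes no assumption on how the steps are computed. They may use monotone aggregates or linear recursion, for instance. The same means then suffice for evaluation from scratch. For circuits, we obtain the following.

\begin{corollary}
Fix $i\ge0$. A query has schemes of size $N^{O(1)}$ and depth $O(\log^i N)$ for all catalogues of deletion batches, with implied constants independent of the catalogue, if and only if it can be evaluated by circuits of size $N^{O(1)}$ and depth $O(\log^iN)$.
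\end{corollary}
\begin{proof}
Theorem~\ref{th:transfer} composes a constant number of steps with a circuit of constant depth and polynomial size, and $\log N=O(\log m)$. Conversely, a step can update the stored facts and evaluate the query again.
\end{proof}

The number of batches in Theorem~\ref{th:transfer} has to grow linearly with $c$ in general. With $N^{j+O(1)}$ views, a scheme can store the answers for all sequences of at most $j$ batches, and its first $j$ steps merely copy values.

\section{Maintenance without Recursion}\label{sec:bounded}
We now determine which queries can be maintained in constant depth. The argument has to cover insertions, to which Theorem~\ref{th:transfer} does not apply. We first show that every unbounded query can test long paths. Consecutive edges of a path will then compute the intersections of Lemma~\ref{lem:select}.

\subsection{Splitting a Witness}
Let $A$ be an extension and $C$ a set of constants. A fact of $A$ is \emph{live} if it has a constant outside $C$. Two live facts are \emph{adjacent} if they share a constant outside $C$. This defines a distance between live facts, which may be infinite.

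\begin{definition}
Let $C$ contain $\bar a$, and let $\varphi$ and $\psi$ be live facts of $A$ at distance at least $k\ge1$. Take a copy of $A$ without $\varphi$ and a copy of $A$ without $\psi$, with the constants of $C$ shared and all other constants distinct. Their union, with the tuple $\bar a$, is a \emph{$k$-split} of $(A,\bar a)$.
\end{definition}

\begin{example}
Let $A$ be a route of $k+1$ true $\pr{Ship}$ facts from $a$ to $b$, and let $C=\{a,b\}$. Split it at its first and last facts. One copy leaves $a$ but does not reach $b$, and the other reaches $b$ but does not start at $a$. Thus $\pr{Flow}(a,b)$ is true for $A$ and unknown for the split.
\hfill$\Box$
\end{example}

\begin{lemma}\label{lem:split}
If a query is not bounded, then for one of the two signs and for every $k\ge1$, some witness has a $k$-split that is not a witness.
\end{lemma}
\begin{proof}
Fix a sign and suppose that, for some $k$, all $k$-splits of witnesses are witnesses. We find finitely many witnesses such that every witness receives a homomorphism from one of them. By (H1), goal bits of this sign are then always derived within a fixed number of rounds. If this happens for both signs, the query is bounded, which proves the lemma.

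By (H2), it suffices to consider a witness $(T,\bar a)$ of tree-width at most $t$. Its Gaifman graph has a supergraph $J$, with a linear order on the vertices, in which the smaller neighbours of each vertex form a clique of size at most $t$.

Treat the constants of $T$ as variables, and read a fact as the conjunction of those of its bits that equal $1$. Let $C$ be a set of constants, and let $D$ be a set of facts of $T$, each with a constant outside $C$. We define an existential conjunctive formula $\theta(D,C)$ with free variables in $C$. Distances are computed within $D$, with respect to $C$.
\begin{enumerate}
\item If $D$ is empty, $\theta(D,C)$ is the empty conjunction.
\item If $D$ has facts $\varphi,\psi$ at distance at least $k$, choose two and let
\[\theta(D,C)=\theta(D\setminus\{\varphi\},C)\wedge\theta(D\setminus\{\psi\},C).\]
\item Otherwise, let $u$ be the least constant of $D$ outside $C$, and let $D_0$ consist of the facts of $D$ with all constants in $C\cup\{u\}$. Let
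\[\theta(D,C)=\exists u\,\Bigl(\bigwedge D_0\ \wedge\ \theta(D\setminus D_0,C\cup\{u\})\Bigr).\]
\end{enumerate}
The recursion ends, because $|D|$ plus the number of constants of $D$ outside $C$ decreases. The formula holds in $T$ when each variable is assigned to itself. Its \emph{canonical extension} is obtained by renaming the bound variables apart and reading them as new constants.

\smallskip\noindent\emph{Replacement.}
Suppose that a witness consists of a copy of $D$ and some further facts, and that the constants of $D$ outside $C$ occur neither in the further facts nor in the distinguished tuple. We claim that replacing $D$ by the canonical extension of $\theta(D,C)$ gives a witness.

We follow the recursion, case~1 being trivial. In case~2, split the witness at $\varphi$ and $\psi$, sharing all constants except those of $D$ outside $C$. The live facts are exactly those of $D$, so this is a $k$-split and hence a witness. It consists of the further facts and of separate copies of $D\setminus\{\varphi\}$ and $D\setminus\{\psi\}$. Apply the induction hypothesis to each copy in turn. In case~3, count $D_0$ among the further facts and apply the induction hypothesis. This proves the claim.

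\smallskip\noindent\emph{Quantifier rank.}
Let $u_1,\dots,u_j$ be the distinct constants quantified along one branch of the recursion, and let $(D_i,C_i)$ be the call that quantifies $u_i$. Let $V_i$ be the set of constants of $D_i$ outside $C_i$. Then $u_j\in V_i$, and $u_i$ is the least element of $V_i$. All distances in $D_i$ are less than $k$. So $J$ has a path from $u_j$ to $u_i$ inside $V_i$ with at most $k$ edges.

Take a shortest such path. No inner vertex is larger than both of its neighbours on the path, since they would then be adjacent in $J$. As the path ends at the least element of $V_i$, it is decreasing. At most $1+t+\dots+t^k\le(t+1)^k$ vertices can be reached from $u_j$ by decreasing paths with at most $k$ edges. Hence $j\le(t+1)^k$.

\smallskip
Now let $C$ be the set of constants in $\bar a$, and let $D$ be the set of live facts of $T$. Conjoin $\theta(D,C)$ with the other facts of $T$. The canonical extension of this formula, with the tuple $\bar a$, is a witness, and it maps homomorphically to $(T,\bar a)$. Up to equivalence and renaming, there are finitely many formulas with quantifier rank at most $(t+1)^k$ and at most $|\bar a|$ free variables. Equivalent existential conjunctive formulas have canonical extensions that map to each other \cite{CM}. Since $\bar a$ also has only finitely many patterns of equalities, finitely many witnesses suffice.
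\end{proof}

\subsection{Testing Paths}
A \emph{layered graph of length $\ell$} has vertex levels $0,\dots,\ell$, and its edges join consecutive levels. Level $0$ is a single vertex, the \emph{start}, and level $\ell$ is a single vertex, the \emph{end}. An edge between levels $j$ and $j+1$ has \emph{type} $j$. The graph is \emph{linked} if it has a path with $\ell$ edges from the start to the end. It is \emph{cut} if the start and the end lie in different components of the undirected graph. A graph may be neither linked nor cut.

Let $(A,\bar a)$ be a witness with a $k$-split that is not a witness, given by $C$, $\varphi$ and $\psi$. For $0\le j<k$, let $L_j$ be the set of live facts at distance $j$ from $\varphi$. Let $L_k$ consist of the remaining live facts. Thus $\varphi\in L_0$ and $\psi\in L_k$. A constant outside $C$ occurs in at most two of these sets, and these are consecutive. Let $Z_j$ be the set of constants outside $C$ that occur in both $L_{j-1}$ and $L_j$, with $Z_0=Z_{k+1}=\emptyset$.

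For a layered graph $H$ of length $k+1$, we define an extension $A[H]$. Give each vertex at level $j$ its own copy of $Z_j$. Then $A[H]$ contains the facts of $A$ that are not live, and one copy of $L_j$ for each edge of type $j$, all with their values in $A$. The copy of $L_j$ keeps the constants of $C$ and uses the copies of $Z_j$ and $Z_{j+1}$ at the two endpoints. Its other constants are private to the edge. Edges of different types never produce a common fact, since their facts are copies of different facts of $A$.

\begin{lemma}\label{lem:paths}
If $H$ is linked, then $(A[H],\bar a)$ is a witness. If $H$ is cut, it is not.
\end{lemma}
\begin{proof}
A path with $k+1$ edges from the start to the end produces a copy of $A$, so the first claim follows from (H1).

Let $H$ be cut. The component of the start has no edge of type $k$, and the other components have no edge of type $0$. Map the constants belonging to the component of the start into the copy of $A$ that lacks $\psi$. Map those belonging to the other components into the copy that lacks $\varphi$, and fix $C$. This is a homomorphism from $(A[H],\bar a)$ to the split. By (H1), $(A[H],\bar a)$ is not a witness.
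\end{proof}

\subsection{The Characterization}
\begin{theorem}\label{th:dichotomy}
For every query, the following are equivalent.
\begin{enumerate}
\item The query is bounded.
\item There are $c$ and $d$ such that, for all $N\ge2$, every catalogue of insertion batches has a scheme of size at most $N^c$ and depth at most $d$.
\item The same holds for catalogues of deletion batches.
\end{enumerate}
\end{theorem}
\begin{proof}
A bounded query can be evaluated again after each batch, in polynomial size and constant depth. So 1 implies 2 and 3.

Suppose that the query is not bounded, and that 2 or 3 holds with integers $c,d\ge1$. Put
\[
w=4c+1,\qquad \kappa=3w(wd+2),
\]
and fix $\ell\ge3$ with $\log\ell>2\kappa/\alpha$, where $\alpha$ comes from (KW). Apply Lemma~\ref{lem:split} with $k=\ell(w+1)-1$, and let $A[\cdot]$ be the resulting construction. All of this is fixed before we let $n$ grow.

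\smallskip\noindent\emph{The databases.}
Consider layered graphs of length $\ell$ whose inner levels are copies of $[n]$. They have $m=(\ell-2)n^2+2n$ possible edges, which we number by $[m]$. Apply Lemma~\ref{lem:select} in the plain case, with $B=w$.

Replace each possible edge $i$ by internally disjoint paths of $w+1$ edges, one for each $(i,y)\in\Gamma$. The first edge of the path $(i,y)$ is present when the variable $(i,y)$ is $1$. Its other edges are its \emph{switches}, numbered $1,\dots,w$. The resulting graphs are layered, of length $k+1$. Let $W_j$ be the set of all switches numbered $j$, and let $W_{j,S}$ be the set of those on paths $(i,y)\in S$. The edges of $W_j$ are exactly those whose type is $j$ modulo $w+1$.

The extensions $A[H]$ for these graphs use $O(m^3)$ constants altogether. We pad the universe to size $N=m^4$. The catalogue has one batch for each $j$ and each $S\in\mathcal S_j$, hence at most $N$ batches.
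\begin{itemize}
\item For insertions, $E(x)=A[H]$, where $H$ has the first edges given by $x$ and no switches. The batch for $(j,S)$ inserts $A[W_{j,S}]$.
\item For deletions, $E(x)=A[H]$, where $H$ has the first edges given by $x$ and all switches. The batch for $(j,S)$ deletes the facts of $A[W_j]$ that are not in $A[W_{j,S}]$.
\end{itemize}
In both cases, the batches for $(1,S_1),\dots,(w,S_w)$ turn $E(x)$ into $A[H_x]$, where $H_x$ has the first edges given by $x$ and the switches in $W_{1,S_1}\cup\dots\cup W_{w,S_w}$. For deletions, this holds because edges of different types produce no common fact.

\smallskip\noindent\emph{Removing the views.}
The views have at most $2m^{4c}\le m^{w-1/2}$ bits. Choose $S_1,\dots,S_w$ so that all these bits are $w$-local on $U=S_1\cap\dots\cap S_w$. The path $(i,y)$ is complete in $H_x$ exactly when $(i,y)\in x\cap U$. An incomplete path does not connect its endpoints.

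Since $U$ has one element for each $i$, a set $a\subseteq U$ is a layered graph of length $\ell$, and every such graph with our levels arises. For every $x$ with $x\cap U=a$, the graph $H_x$ is linked if $a$ is linked, and cut if $a$ is cut. By Lemma~\ref{lem:paths} and (\ref{eq:between}), the relevant bit of $G(\bar a)$ in $\Phi(h(a))$ is therefore $1$ when $a$ is linked and $0$ when $a$ is cut.

Call this bit $f(a)$. It has a monotone Boolean circuit of depth at most $wd+2$ and fan-in at most $m^w$. As $m\le\ell n^2$, its monotone depth is at most $\kappa\log n$ for large $n$. Note that $\kappa$ does not depend on $\ell$.

\smallskip\noindent\emph{Computing connectivity.}
Let $P$ be a reflexive relation on $[n]$. For $u,u'\in[n]$, form the layered graph with the edges of $P$ between consecutive levels, the start standing for $u$ and the end for $u'$. Let $P'(u,u')$ be the value of $f$ on this graph. Then $P'$ contains the $\ell$-fold composition of $P$, so it is reflexive. It is also contained in the equivalence relation generated by $P$.

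Start from the edges of an undirected graph, with loops added, and repeat this operation $\lceil\log n/\log\ell\rceil$ times. The result is exactly the connectivity relation of the graph. So connectivity has monotone depth at most
\[
\kappa\log n\,\Bigl\lceil\frac{\log n}{\log\ell}\Bigr\rceil\ <\ \alpha\log^2n
\]
for large $n$. This contradicts (KW).
\end{proof}

For the first query of the running example, the same construction gives the exact order of the depth.

\begin{proposition}\label{prop:flow}
Consider the rules $\rho_1,\rho_2$ with goal $\pr{Flow}$, and fix $c$. For every large $N$, there are a catalogue of insertion batches and a catalogue of deletion batches, for each of which every scheme of size at most $N^c$ has depth $\Omega(\log N)$. Polynomial size and depth $O(\log N)$ suffice for every catalogue.
\end{proposition}
\begin{proof}
Let $n=\lfloor N^{1/8}\rfloor$, $m=n^2$ and $w=4c+1$. Then $m^4\le N\le2m^4$ for large $N$, so the views have at most $m^{w-1/2}$ bits. Replace each possible edge $i$ of a directed graph on $[n]$ by paths $(i,y)$ with switches, as above. Represent each present edge by one true $\pr{Ship}$ fact. The batch for $(j,S)$ inserts $W_{j,S}$, or deletes $W_j\setminus W_{j,S}$.

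By Lemma~\ref{lem:select} and (\ref{eq:between}), reachability between two given vertices of $[n]$ has monotone depth at most $(wd+2)\lceil w\log m\rceil$, where $d$ is the depth of the scheme. Undirected connectivity is a special case, so (KW) gives $d=\Omega(\log N)$.

For the upper bound, $\pr{Flow}(a,b)$ is valid if and only if a nonempty walk of valid $\pr{Ship}$ facts leads from $a$ to $b$. It is inconsistent if and only if some such walk uses an inconsistent fact, and it is never false. Walks of length at most $2N$ suffice in both cases. Since $\rho_2$ doubles the length covered in each round, recomputation takes $O(\log N)$ rounds.
\end{proof}

\section{Updates of Single Facts}\label{sec:single}
Batches cannot simply be replaced by single facts in Theorem~\ref{th:dichotomy}. Under single insertions, the valid $\pr{Flow}$ facts can be maintained as in the running example, and the last proof shows how to read off the inconsistent ones in constant depth. Nevertheless, our method applies to single facts in two ways.

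\subsection{Sources Stored in the Database}
Given a query with rules $R$, let $R^\circ$ be its version with explicit sources. Each stored predicate $P$ of $R$ becomes derived. The stored predicates are now a unary predicate $\pr{Trusted}$ and predicates $P'$, where $P'(s,\bar x)$ records what source $s$ says about $P(\bar x)$. We add to $R$ the rules
\[
P(\bar x)\leftarrow \pr{Trusted}(s)\wedge P'(s,\bar x)\qquad
\neg P(\bar x)\leftarrow \pr{Trusted}(s)\wedge\neg P'(s,\bar x).
\]
When each $\pr{Trusted}$ fact is true or unknown, these rules give $P(\bar x)$ the $\oplus$ of the values reported by the trusted sources.

\begin{corollary}\label{cor:trusted}
The query with rules $R^\circ$ has schemes of polynomial size and constant depth for the $N$ single insertions $\langle\pr{Trusted}(s),\vt\rangle$ if and only if the query with rules $R$ is bounded.
\end{corollary}
\begin{proof}
The added rules stabilize in one round. So if the query with rules $R$ is bounded, recomputation has constant depth.

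Conversely, take a catalogue of insertion batches for $R$ on $N$ constants, and add $N+1$ constants as names of sources. Store the initial extension under one trusted source, and each batch under its own source, not yet trusted. Trusting a source then performs the corresponding batch. A scheme for $R^\circ$ thus gives a scheme for $R$, once we add positions for the stored facts of $R$, which are updated directly. Theorem~\ref{th:dichotomy} applies.
\end{proof}

\subsection{Polynomially Many Rounds}
The blending rules of the running example can carry out the selection of $U$ themselves. This allows $w$ to grow with $N$, and so lets us handle exponentially many views.

\begin{theorem}\label{th:single}
There is $\delta>0$ such that the following holds for all large $N$. Consider the rules $\rho_3,\rho_4$ with goal $\pr{Avail}$, and either the $N$ single insertions $\langle\pr{Stock}(u),\vt\rangle$ or the $N$ single deletions of facts $\pr{Stock}(u)$. Every scheme has size at least $2^{N^\delta}$ or depth at least $N^\delta$.
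\end{theorem}
\begin{proof}
Take $Q_m$ and $\gamma$ from (RM). Let $w=\lceil m^{\gamma/4}\rceil$, and let $q$ be the power of two with $4m\le q<8m$. Identify $[m]$ with a subset of the field $\mathbb F_q$, and work in the plain case with $\Gamma=[m]\times\mathbb F_q$. For a polynomial $\pi$ of degree less than $w$, let $U_\pi=\{(i,\pi(i)):i\in[m]\}$.

If $\pi$ is uniform, a set of $w$ elements lies in $U_\pi$ with probability at most $q^{-w}$. By Lemma~\ref{lem:local}, a monotone function fails to be $w$-local on $U_\pi$ with probability at most $2^w(m/q)^w\le2^{-w}$.

Encode $\pi$ by its $w\log q$ coefficient bits. Introduce two \emph{selector} variables for each bit, one for the bit and one for its complement. The condition $\pi(i)=y$ has Boolean circuits of size polynomial in $m$. By De Morgan's laws, it also has monotone circuits of polynomial size over the selectors. Hence there is a monotone Boolean circuit of fan-in two, with at most $m^\lambda$ nodes for a constant $\lambda$, that computes
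\[
Q_m\Bigl(\bigl(\textstyle\bigvee_{y}\,x_{i,y}\wedge[\pi(i)=y]\bigr)_{i\in[m]}\Bigr)
= Q_m(x_{1,\pi(1)},\dots,x_{m,\pi(m)})
\]
whenever the selectors encode $\pi$. Set $m=\lfloor N^{1/\lambda}\rfloor$.

Use the nodes of this circuit as constants. For an `and' gate $v$ with inputs $u,u'$, store $\pr{Blend}(u,u',v)$ as true. For an `or' gate, store $\pr{Blend}(u,u,v)$ and $\pr{Blend}(u',u',v)$ as true. Store $\pr{Stock}(u)$ as true for each input node $u$ of value $1$. Then $\pr{Avail}(v)$ is valid exactly when $v$ evaluates to $1$.

Let $E(x)$ be this extension, with all selectors $0$ in the case of insertions and all selectors $1$ in the case of deletions. In either case, $w\log q$ single updates make the selectors encode any given $\pi$.

Suppose that a scheme has size less than $2^{w-1}$ and depth $d$. Its views have fewer than $2^w$ bits, so they are all $w$-local on some $U_\pi$. Apply (\ref{eq:between}) to the updates that select $\pi$. We obtain a monotone Boolean circuit for $Q_m$ of depth at most $dw\log q+2$ and fan-in at most $m^w$. By (RM),
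\[
(dw\log q+2)\,\lceil w\log m\rceil\ \ge\ m^\gamma ,
\]
and so $d\ge m^{\gamma/4}$ for large $m$. The theorem follows with $\delta=\gamma/(5\lambda)$.
\end{proof}

This proof and the lower bound of Proposition~\ref{prop:flow} use only true and unknown facts. These bounds therefore hold even for schemes that need to be correct only on databases without contradictions.

\section{Related Work}\label{sec:related}
We discuss work on $(i)$ four-valued databases, $(ii)$ incremental evaluation, and $(iii)$ the techniques used in our proofs.

\smallskip\noindent{\bf Four-Valued Databases.}
The rules, their semantics and the integrative updates come from \cite{LS}, which does not consider maintenance. Logic programs over bilattices are studied in \cite{Fitting}, and the reading of truth values as pairs of bits is standard there. Adding the implication $\to$ to the monotone connectors and the constants gives a functionally complete set \cite{AA}, and \cite{LS} gives another such set. With these sets, our circuits would become arbitrary Boolean circuits, to which our lower bounds do not apply. The same caveat concerns auxiliary rules that use the priority of stored facts to detect that a fact is unknown.

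\smallskip\noindent{\bf Incremental Evaluation.}
The closest earlier work is that of Dong, Su and Topor \cite{DST}. They maintain regular chain queries under insertions by non-recursive Datalog, and they also handle certain batches that are Cartesian products. Theorems~\ref{th:dichotomy} and~\ref{th:single} limit how far this approach can be extended, whatever monotone auxiliary relations are added.

The class DynFO \cite{PI} allows arbitrary first-order update formulas. It contains reachability \cite{DKMSZ}, and it has been studied under definable batch changes \cite{SVZ}. The lower bounds that we know of in this area restrict the arity of the auxiliary relations \cite{DS}, forbid quantifiers \cite{GMS}, require a logically defined initialization \cite{GS}, or make restrictions of a similar kind. We make none of these restrictions, and we allow more than constant depth. We require monotonicity instead.

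Negation can be removed from first-order update formulas by storing complements \cite[Lemma~3.6]{ZS}. This does not conflict with our results, because complements are not monotone views. Proving Theorem~\ref{th:single} without monotonicity would exhibit a Datalog query outside DynFO.

Methods such as delete-and-rederive \cite{DRed} use set difference and lie outside our model. Recent work on maintenance over semirings \cite{CDOZ,WH} concerns the update time of non-recursive queries. Fan, Koutris and Roy \cite{FKR} relate boundedness to the depth of circuits that evaluate a query from scratch, for classes such as connected linear monadic programs.

\smallskip\noindent{\bf Techniques.}
The bounds (KW) and (RM) concern evaluation without precomputed views. Our contribution is to remove the views, and to reach every unbounded query.

Growing a common kernel, as in Lemma~\ref{lem:local}, is the idea behind the sunflower lemma \cite{ER}, which Razborov \cite{Razborov} used to approximate gates by disjunctions of short conjunctions. In spirit, the lemma resembles Unruh's replacement of auxiliary input by a few fixed values \cite{Unruh}. Graphs of polynomials are used as in the designs of \cite{NW}.

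Lemma~\ref{lem:split} is related to the proof by Ajtai and Gurevich \cite{AG} that first-order Datalog queries are bounded. Its alternation between localizing and fixing a constant follows the splitter game \cite{GKS}, and its rank estimate is the usual bound on weak colouring numbers \cite{KY}. Rossman \cite{Rossman} also obtains circuit lower bounds for queries preserved under homomorphisms by making many copies of the elements of a witness.

\section{Conclusion}\label{sec:conclusion}
We have studied what precomputation achieves when a four-valued database is maintained by monotone means. Under deletion batches, a scheme with polynomially many views contains a method for evaluation from scratch. Under insertion batches or deletion batches, polynomial size and constant depth are possible for all catalogues only when the recursion is bounded. For one query with two rules, even single updates require exponential size or polynomial depth. An integration language that maintains recursive queries under such batches, at polynomial size, must therefore keep recursion in its updates or include a non-monotone operation.

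Three questions remain open. First, we proved Theorem~\ref{th:transfer} only for deletions, and we do not know whether it holds for every query under insertions. Second, Theorem~\ref{th:dichotomy} gives no growth rate for the depth of an arbitrary unbounded query. Such a rate would follow from a bound on the size of the witnesses in Lemma~\ref{lem:split}. Third, we have not characterized the queries that have constant-depth schemes under single updates, apart from those of the form $R^\circ$ under insertions of trusted sources.

\begin{thebibliography}{99}\small
\bibitem{AG} M. Ajtai, Y. Gurevich. Datalog vs first-order logic. \emph{J. Comput. Syst. Sci.} 49, 1994.
\bibitem{AA} O. Arieli, A. Avron. The value of the four values. \emph{Artif. Intell.} 102, 1998.
\bibitem{Belnap} N. Belnap. A useful four-valued logic. In \emph{Modern Uses of Multiple-Valued Logic}, Reidel, 1977.
\bibitem{CM} A. Chandra, P. Merlin. Optimal implementation of conjunctive queries in relational data bases. \emph{STOC}, 1977.
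\bibitem{CDOZ} E. Chmielewski, A. Draghici, D. Olteanu, H. Zhang. The role of semirings in incremental view maintenance. arXiv:2606.07795, 2026.
\bibitem{DKMSZ} S. Datta, R. Kulkarni, A. Mukherjee, T. Schwentick, T. Zeume. Reachability is in DynFO. \emph{J. ACM} 65, 2018.
\bibitem{DS} G. Dong, J. Su. Arity bounds in first-order incremental evaluation and definition of polynomial time database queries. \emph{J. Comput. Syst. Sci.} 57, 1998.
\bibitem{DST} G. Dong, J. Su, R. Topor. Nonrecursive incremental evaluation of Datalog queries. \emph{Ann. Math. Artif. Intell.} 14, 1995.
\bibitem{ER} P. Erd\H{o}s, R. Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 1960.
\bibitem{FKR} A. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. arXiv:2504.08914, 2025.
\bibitem{Fitting} M. Fitting. Bilattices and the semantics of logic programming. \emph{J. Log. Program.} 11, 1991.
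\bibitem{GMS} W. Gelade, M. Marquardt, T. Schwentick. The dynamic complexity of formal languages. \emph{ACM Trans. Comput. Log.} 13, 2012.
\bibitem{GS} E. Gr\"adel, S. Siebertz. Dynamic definability. \emph{ICDT}, 2012.
\bibitem{GKS} M. Grohe, S. Kreutzer, S. Siebertz. Deciding first-order properties of nowhere dense graphs. \emph{J. ACM} 64, 2017.
\bibitem{DRed} A. Gupta, I. Mumick, V. Subrahmanian. Maintaining views incrementally. \emph{SIGMOD}, 1993.
\bibitem{KW} M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM J. Discrete Math.} 3, 1990.
\bibitem{KY} H. Kierstead, D. Yang. Orderings on graphs and game coloring number. \emph{Order} 20, 2003.
\bibitem{LS} D. Laurent, N. Spyratos. Four-valued semantics for deductive databases. arXiv:2108.02587, 2021.
\bibitem{NW} N. Nisan, A. Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.} 49, 1994.
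\bibitem{PI} S. Patnaik, N. Immerman. Dyn-FO: a parallel, dynamic complexity class. \emph{J. Comput. Syst. Sci.} 55, 1997.
\bibitem{RM} R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.
\bibitem{Razborov} A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR} 281, 1985.
\bibitem{Rossman} B. Rossman. An improved homomorphism preservation theorem from lower bounds in circuit complexity. \emph{ITCS}, 2017.
\bibitem{SVZ} T. Schwentick, N. Vortmeier, T. Zeume. Dynamic complexity under definable changes. \emph{ACM Trans. Database Syst.} 43, 2018.
\bibitem{Unruh} D. Unruh. Random oracles and auxiliary input. \emph{CRYPTO}, 2007.
\bibitem{WH} Q. Wang, X. Hu. Answering conjunctive queries with aggregations under updates. arXiv:2607.23881, 2026.
\bibitem{ZS} T. Zeume, T. Schwentick. Dynamic conjunctive queries. \emph{J. Comput. Syst. Sci.} 88, 2017. arXiv:1704.01286.
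\end{thebibliography}
\end{document}
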